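\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Coherence of Cyclic Group Frames Below the Gauss Sum Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subgroup of order $m$ and index $r$ in the multiplicative group modulo a prime $n$ determines a tight frame of $n$ vectors in $\C^m$ with at most $r$ distinct inner products. Thill and Hassibi bounded its coherence by roughly $\beta=\sqrt n/m$, and by roughly $\beta/\sqrt2$ when $m$ is odd. For $r>n^{1/3}$, an exponential sum estimate of Shkredov gives $\beta(n/r^3)^{1/6}$ up to a logarithm. We improve these bounds for the same frames. For $m\ge\sqrt n$ we prove that the coherence is at most a constant times $\beta[(n/r^3)^{1/5}+(n/r^4)^{1/18}(\log n)^{2/9}]$. This saves a power of $n$ over Shkredov's estimate whenever $n^{3/5+\epsilon}\le m\le n^{2/3-\epsilon}$. We also prove that the coherence is at most $(\frac12+o(1))\beta$ as soon as $r/n^{1/4}\to\infty$, and that $\frac12$ can be replaced by $\frac13$ when $r$ is prime. The threshold for improving the classical bound by a constant factor is thus lowered from $r\approx n^{1/3}$ to $r\approx n^{1/4}$. The proofs combine the Szemer\'edi--Trotter theorem over prime fields with a positivity argument and with bounds for sum-free sets.
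\end{abstract}

\section{Introduction: Frames and Coherence}

We begin with the objects that we wish to study.

\begin{definition}
Unit vectors $\mathbf m_1,\dots,\mathbf m_n\in\C^m$ form a \textit{unit-norm tight frame} if the matrix $\mathbf M=[\mathbf m_1,\dots,\mathbf m_n]$ satisfies $\mathbf M\mathbf M^*=\frac nm\mathbf I_m$. Their \textit{coherence} is
$$\mu=\max_{i\ne j}|\langle\mathbf m_i,\mathbf m_j\rangle|.$$
\end{definition}

Small coherence is useful in coding, communications and sparse recovery \cite{SH}. It is limited by the Welch bound $\mu\ge\sqrt{(n-m)/(m(n-1))}$ \cite{Welch}. One way to approach this limit, going back to Slepian \cite{Slepian}, is to take the orbit of a vector under a finite unitary group. Cyclic groups lead to \textit{harmonic frames}, for which $\mathbf M$ is a rescaled selection of rows of the Fourier matrix. Such a frame meets the Welch bound exactly when the row indices form a difference set \cite{XZG}.

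Difference sets are rare. Thill and Hassibi \cite{TH} instead indexed the rows by a multiplicative subgroup, and their main theorem bounds the coherence of the resulting frame. Our aim is to sharpen that theorem when the index of the subgroup grows with $n$. Section \ref{sec:known} reviews the construction and the known estimates, and Section \ref{sec:new} states the new ones. The proofs are in the appendices.

Throughout, $C$ denotes a positive absolute constant which may change from line to line, and $A\ll B$ means $A\le CB$.

\section{Frames from Cyclic Groups of Prime Order}\label{sec:known}

Let $n$ be a prime, $m$ a divisor of $n-1$, and $r=\frac{n-1}{m}$. Let $K$ be the subgroup of $(\Z/n\Z)^\times$ of order $m$, put $\omega=e^{2\pi i/n}$, and form
\begin{equation}
\mathbf M=\frac1{\sqrt m}\left[\omega^{k\ell}\right]_{k\in K,\ \ell\in\Z/n\Z}.\label{eq:M}
\end{equation}
The rows are orthogonal and of equal length, so the columns are a unit-norm tight frame. Two columns whose indices differ by $\ell\neq0$ have inner product
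$$c_\ell=\frac1m\sum_{k\in K}\omega^{\ell k},$$
which depends only on the coset $\ell K$. Hence there are at most $r$ such values. We will measure the coherence $\mu=\max_{\ell\ne0}|c_\ell|$ against
$$\beta:=\sqrt{\frac1m\left(r+\frac1m\right)}=\frac{\sqrt n}{m}.$$

\begin{theorem}[{\cite[Theorems 6 and 7]{TH}}]\label{thm:TH}
The frame \eqref{eq:M} satisfies $\mu\le\frac1r\left((r-1)\beta+\frac1m\right)$. If $n$ and $m$ are odd, then
$$\mu\le\frac1r\sqrt{\left(\frac1m+\left(\frac r2-1\right)\beta\right)^2+\left(\frac r2\right)^2\beta^2}.$$
\end{theorem}

As $r\to\infty$, these bounds are asymptotic to $\beta$ and $\beta/\sqrt2$. We will work in the range $m\ge\sqrt n$, where $\beta\le1$.

The sums $mc_\ell$ are Gaussian periods, and they have a long history in number theory. The first bound above is the classical consequence of the modulus of Gauss sums. The gain of $\sqrt2$ for odd $m$ also appears in the work of Montgomery, Vaughan and Wooley \cite{MVW}. For $r\ge n^{1/3}$, Heath-Brown and Konyagin \cite{HBK} proved that $\mu\ll\beta(n/r^3)^{1/8}$. Shkredov \cite{Shkredov} improved this to
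\begin{equation}
\mu\ll\beta\left(\frac n{r^3}\right)^{1/6}(\log n)^{1/6}\qquad(m\le n^{2/3}),\label{eq:Shk}
\end{equation}
that is, $m\mu\ll m^{1/2}n^{1/6}(\log n)^{1/6}$. The estimates of \cite{BGK,DB} address smaller subgroups and do not improve on \eqref{eq:Shk} in our range. To our knowledge, \eqref{eq:Shk} has remained the best bound for $n^{1/2}\le m\le n^{2/3}$, up to the logarithm. For $r\le n^{1/3}$ we know of no earlier improvement of the constants $1$ and $1/\sqrt2$.

\section{Sharper Bounds on Coherence for Subgroups of Growing Index}\label{sec:new}

Our first result improves the exponent in \eqref{eq:Shk}.

\begin{theorem}[Power saving]\label{thm:power}
Let $n$ be a prime, $m\ge\sqrt n$ a divisor of $n-1$, and $r=\frac{n-1}m$. The coherence of the frame \eqref{eq:M} satisfies
$$\mu\ll\beta\left[\left(\frac n{r^3}\right)^{1/5}+\left(\frac n{r^4}\right)^{1/18}(\log n)^{2/9}\right].$$
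Equivalently,
$$\max_{\ell\ne0}\Big|\sum_{k\in K}\omega^{\ell k}\Big|\ll m^{3/5}n^{1/10}+m^{2/9}n^{1/3}(\log n)^{2/9}.$$
\end{theorem}

\begin{proof}
See Appendix \ref{app:power}, which builds on Appendices \ref{app:fourier} and \ref{app:pos}.
\end{proof}

Write $m=n^h$. The inequality $\frac35h+\frac1{10}<\frac12h+\frac16$ holds for $h<\frac23$, and $\frac29h+\frac13<\frac12h+\frac16$ holds for $h>\frac35$. Theorem \ref{thm:power} therefore beats \eqref{eq:Shk} by a power of $n$ for every fixed $h\in(\frac35,\frac23)$.

Like \eqref{eq:Shk}, this theorem gives nothing new for $r\le n^{1/3}$. The next two results reach below that threshold.

\begin{theorem}[A factor of two]\label{thm:half}
Let $n$ be a prime, $m\ge\sqrt n$ a divisor of $n-1$, and $r=\frac{n-1}m$. The coherence of the frame \eqref{eq:M} satisfies
$$\mu\le\beta\left[\frac12+C\left(\frac n{r^4}\right)^{1/30}\right].$$
\end{theorem}

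\begin{proof}
See Appendix \ref{app:sumfree}.
\end{proof}

This improves both parts of Theorem \ref{thm:TH} once $r$ exceeds a sufficiently large constant multiple of $n^{1/4}$. For odd $r$ we can lower the constant again. Put $\sigma(r)=\frac13+\frac1{3p}$ if $p$ is the least prime factor of $r$ congruent to $2$ modulo $3$, and put $\sigma(r)=\frac13$ if there is no such factor.

\begin{theorem}[Dependence on the factors of $r$]\label{thm:sigma}
Let $n$ be a prime, $m\ge\sqrt n$ a divisor of $n-1$, and $r=\frac{n-1}m$. If $r^4\ge2n$, the coherence of the frame \eqref{eq:M} satisfies
$$\mu\le\beta\left[\sigma(r)+C\left(\log\frac{r^4}n\right)^{-1/24}\right].$$
\end{theorem}

\begin{proof}
This is also proved in Appendix \ref{app:sumfree}.
\end{proof}

Thus, as $r^4/n\to\infty$, we have $\mu\le(\frac25+o(1))\beta$ for odd $r$ and $\mu\le(\frac13+o(1))\beta$ for prime $r$. Table \ref{tab} collects the comparisons.

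\begin{table}[ht]
\caption{Upper Bounds on $\mu/\beta$ (Constants and Logarithms Omitted in the Last Two Rows)}\label{tab}
\centering
\begin{tabular}{lll}
\hline\hline
Range of $r$ & Previous bound & This paper\\
\hline
$r/n^{1/4}\to\infty$, $r\le n^{1/3}$ & $1$, or $1/\sqrt2$ for odd $m$ & $\sigma(r)+o(1)\le\frac12+o(1)$\\
$n^{1/3}\le r\le n^{13/34}$ & $(n/r^3)^{1/6}$ & $(n/r^3)^{1/5}$\\
$n^{13/34}\le r\le n^{2/5}$ & $(n/r^3)^{1/6}$ & $(n/r^4)^{1/18}$\\
\hline
\end{tabular}
\end{table}

All three proofs start from sums of products of three inner products. These sums count solutions of $x+y+z=0$ in cosets of $K$, so an incidence theorem bounds them when $r$ is large compared with $n^{1/4}$. A large inner product contributes its cube to such a sum, but other terms could cancel it. For Theorem \ref{thm:power} we limit this cancellation by making two factors complex conjugates and choosing the third to be almost nonnegative. For Theorems \ref{thm:half} and \ref{thm:sigma} we show that cancellation confines the bias of the Gauss sums to an almost sum-free set of characters, and such a set cannot be too dense.

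\textit{Remark:} The primality of $n$ is essential, as the semiprimitive examples of \cite{BMW} show. In a field with $q^2$ elements, a subgroup of index $r\mid q+1$ is a union of $(q+1)/r$ punctured $\mathbb F_q$-lines. A nontrivial additive character that is trivial on one of these lines has sum $q-(q+1)/r$ over the subgroup. The square-root bound is therefore asymptotically attained there as $r\to\infty$.

\section{Generalized Dihedral Groups}

Our bounds pass to the nonabelian frames of \cite{TH}. Let $s$ have multiplicative order $D$ modulo $n$. Let $(z_d)_{d\in\Z/D\Z}$ be a unimodular sequence orthogonal to its nontrivial cyclic shifts, such as a Zadoff--Chu sequence. The corresponding frame for $\Z/n\Z\rtimes\Z/D\Z$ consists of the $Dn$ vectors
\begin{equation}
\mathbf x_{a,b}=\frac1{\sqrt{Dm}}\left(\omega^{aks^d}z_{d+b}\right)_{k\in K,\ d\in\Z/D\Z},\qquad a\in\Z/n\Z,\ b\in\Z/D\Z.\label{eq:dih}
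\end{equation}

\begin{corollary}
Under the respective hypotheses on $n$ and $m$, the coherence of \eqref{eq:dih} obeys the bounds on $\mu$ in Theorems \ref{thm:power}, \ref{thm:half} and \ref{thm:sigma}.
\end{corollary}

\begin{proof}
We use the comparison from \cite[Theorem 9]{TH}. The inner product of $\mathbf x_{a,b}$ and $\mathbf x_{a',b'}$ is $\frac1D\sum_d\overline{z_{d+b}}\,z_{d+b'}\,c_{(a'-a)s^d}$, where $c_0=1$. Its modulus is at most $\mu$ if $a\ne a'$, and it vanishes if $a=a'$ and $b\ne b'$.
\end{proof}

\section{Conclusion}

For the frames \eqref{eq:M}, we have improved the best known coherence bound by a power of $n$ when $n^{1/3+\epsilon}\le r\le n^{2/5-\epsilon}$, and by a constant factor when $Cn^{1/4}\le r\le n^{1/3}$. The results are asymptotic, and we have not computed the absolute constants. They do not improve Theorem \ref{thm:TH} for $r\le n^{1/4}$, or \eqref{eq:Shk} for $r\ge n^{2/5}$. A natural next question is whether $\mu=o(\beta)$ whenever $r^4/n\to\infty$.

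\appendices

\section{The Fourier Transform on the Cosets of $K$}\label{app:fourier}

In all the appendices we assume $m\ge\sqrt n$, so in particular $n\ge3$. Let $G=(\Z/n\Z)^\times/K$, a cyclic group of order $r$ whose identity we write as $1$. Norms of functions on $G$ refer to counting measure. Define
$$f(t)=\frac1{\sqrt n}\sum_{k\in K}\omega^{tk}\quad(t\in G),\qquad\lambda=\|f\|_\infty=\frac\mu\beta,\qquad\nu=\|f\|_4\ge\lambda,$$
and fix $a_0\in G$ with $|f(a_0)|=\lambda$. Our task is to bound $\lambda$ in terms of
\begin{equation}
\theta:=\frac{m^3}{n^2}\le\frac n{r^3},\qquad\delta:=\frac{m^{2/3}}{n^{1/2}}\le\left(\frac n{r^4}\right)^{1/6}.\label{eq:par}
\end{equation}
For $g:G\to\C$, put
$$\F g(t)=\sum_{a\in G}g(a)f(at),\qquad\tilde g(a)=\overline{g(-a)}.$$
Since $\overline{f(t)}=f(-t)$, we have $\overline{\F g}=\F\tilde g$.

\begin{lemma}\label{lem:basic}
We have $\|\F g\|_2\le\|g\|_2$ and $n^{-1/2}\le\lambda\le\|f\|_2\le1$. For cosets $a_1,\dots,a_j\in G$, the number of solutions of $x_1+\dots+x_j=0$ with $x_i\in a_i$ is
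\begin{equation}
N(a_1,\dots,a_j)=\frac{m^j}n+mn^{j/2-1}\sum_{t\in G}f(a_1t)\cdots f(a_jt).\label{eq:count}
\end{equation}
\end{lemma}

\begin{proof}
View $g$ as a $K$-invariant function on $\Z/n\Z$ vanishing at $0$. Then $\F g$ is its unitary Fourier transform, restricted to nonzero frequencies. Parseval's identity gives $m\|\F g\|_2^2\le m\|g\|_2^2$. For the indicator of $K$ it gives $\|f\|_2^2=1-m/n\ge r/n$, and the bounds on $\lambda$ follow. To obtain \eqref{eq:count}, detect the equation with $\frac1n\sum_{y}\omega^{y(x_1+\dots+x_j)}$ and separate the term $y=0$.
\end{proof}

Our only deep arithmetic input is the following Szemer\'edi--Trotter theorem of Lewko. A similar estimate was obtained independently by Miao and Xie \cite{MX}.

\begin{theorem}[{\cite[Theorem 1]{Lewko}}]\label{thm:ST}
Let $n$ be prime. If $M_1M_2\le n^3$, then $M_1$ points and $M_2$ distinct lines in $(\Z/n\Z)^2$ have at most $3(M_1M_2)^{2/3}+M_1+M_2$ incidences.
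\end{theorem}

We convert it into a trilinear inequality. For single cosets, the next lemma amounts to the bounds of Garc\'ia and Voloch \cite{GV} and of Weil for Fermat curves. Related estimates for unions of cosets appear in \cite{HBK,VS}, and the first case in the proof plays the role of Vinh's spectral bound \cite{Vinh}. Define
$$\|g\|_*=\int_0^\infty\#\{a\in G:|g(a)|>s\}^{2/3}\,ds.$$

\begin{lemma}\label{lem:tri}
For all $g_1,g_2,g_3:G\to\C$,
$$\Big|\sum_{t\in G}\F g_1(t)\,\F g_2(t)\,\F g_3(t)\Big|\le6\delta\,\|g_1\|_*\|g_2\|_*\|g_3\|_*.$$
\end{lemma}

\begin{proof}
Any $g$ is the integral over $s>0$ of the function equal to $g/|g|$ on $\{|g|>s\}$ and to $0$ elsewhere. By trilinearity, it suffices to treat functions with $|g_i|\le1$ supported on nonempty sets $S_i$, and to prove the bound $6\delta B^{2/3}$, where $B=|S_1||S_2||S_3|$.

If $B\ge\delta^{-6}$, then Lemma \ref{lem:basic} bounds the sum by
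$$\|\F g_1\|_\infty\|\F g_2\|_2\|\F g_3\|_2\le B^{1/2}\le\delta B^{2/3}.$$

Suppose now that $B<\delta^{-6}=n^3/m^4$. Let $A_i\subset\Z/n\Z$ be the union of the cosets in $S_i$, and let $N$ count the solutions of $x_1+x_2+x_3=0$ with $x_i\in A_i$. By \eqref{eq:count},
$$\sum_tf(a_1t)f(a_2t)f(a_3t)=\frac{N(a_1,a_2,a_3)}{m\sqrt n}-\delta^3.$$
Our sum therefore has modulus at most $N/(m\sqrt n)+\delta^3B$.

Consider the $m^2|S_2||S_3|$ points of $A_2\times A_3$ and the $m^2|S_1|$ distinct lines $\{(x,y):z+kx+y=0\}$, where $z\in A_1$ and $k\in K$. Each $k$ permutes $A_2$, so there are exactly $mN$ incidences. Since $m^4B\le n^3$, Theorem \ref{thm:ST} gives $mN\le3(m^4B)^{2/3}+2m^2B$. Hence our sum has modulus at most
$$3\delta B^{2/3}+2n^{-1/2}B+\delta^3B.$$
Finally, $n^{-1/2}\le\delta^3$ because $m^2\ge n$, and $\delta^3B\le\delta B^{2/3}$ because $B<\delta^{-6}$.
\end{proof}

\begin{lemma}\label{lem:forms}
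Let $g,h:G\to\C$, with $g$ supported on $S$. Then
\begin{align}
\Big|\sum_t\F h(t)\,|\F g(t)|^2\Big|&\ll\delta\,\|h\|_{4/3}\,|S|^{1/3}\,\|g\|_2^2,\label{eq:hg}\\
\Big|\sum_t\F g(t)\,|\F g(t)|^2\Big|&\ll\delta\,\|g\|_1\|g\|_2^2.\label{eq:gg}
\end{align}
\end{lemma}

\begin{proof}
We may assume $g,h\neq0$. By Chebyshev's inequality and $\|h\|_\infty\le\|h\|_{4/3}$,
$$\|h\|_*\le\int_0^{\|h\|_{4/3}}\left(\frac{\|h\|_{4/3}}s\right)^{8/9}ds=9\|h\|_{4/3}.$$
Similarly, splitting the integral at $s=\|g\|_2^2/\|g\|_1$,
$$\|\tilde g\|_*=\|g\|_*\le\int_0^\infty\min\left(\frac{\|g\|_1}s,\frac{\|g\|_2^2}{s^2}\right)^{2/3}ds=6\|g\|_1^{1/3}\|g\|_2^{2/3}\le6|S|^{1/6}\|g\|_2.$$
Apply Lemma \ref{lem:tri} to $(h,g,\tilde g)$ and to $(g,g,\tilde g)$.
\end{proof}

\section{Positivity and Submatrices of $\F$}\label{app:pos}

To exploit \eqref{eq:hg}, we need functions $\F h$ that are almost nonnegative. They will come from the matrix
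$$Q(a,b)=\sum_{t\in G}|f(t)|^2\,\overline{f(at)}\,f(bt).$$
By \eqref{eq:count}, $Q(a,b)=N(1,-1,-a,b)/(mn)-\theta$. Thus $Q$ is real, and
\begin{equation}
Q(a,b)\ge-\theta\qquad\text{for all }a,b\in G.\label{eq:pos}
\end{equation}
It is also Hermitian, hence symmetric. For real $\varphi$, expanding the definitions gives
\begin{equation}
Q\varphi=\F\left(|f|^2\,\overline{\F\varphi}\right),\qquad\langle Q\varphi,\varphi\rangle=\|f\cdot\F\varphi\|_2^2.\label{eq:Q}
\end{equation}

\begin{definition}
For nonempty $X\subset G$, let $\En(X)$ be the minimum of $\langle Q\varphi,\varphi\rangle$ over all probability vectors $\varphi$ supported on $X$. For $X,S\subset G$, let $\|\F\|_{X,S}$ be the spectral norm of the matrix $[f(xs)]_{x\in X,\,s\in S}$, taken to be $0$ if either set is empty.
\end{definition}

Note that $\|\F\|_{X,S}=\|\F\|_{S,X}=\|\F\|_{a^{-1}X,aS}$ for every $a\in G$. The minimizing vector in the next proof is a discrete version of Frostman's equilibrium measure from potential theory.

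\begin{lemma}\label{lem:equil}
If $\En(X)>0$, then for every $S\subset G$,
$$\|\F\|_{X,S}^2\ll\frac\theta{\En(X)}+\frac{\delta\nu|S|^{1/3}}{\En(X)^{1/2}}.$$
\end{lemma}

\begin{proof}
Let $\varphi$ attain $\En=\En(X)$. For $x\in X$, moving $\varphi$ toward the point mass at $x$ cannot decrease $\langle Q\varphi,\varphi\rangle$. The derivative in this direction is $2((Q\varphi)(x)-\En)$, so $Q\varphi\ge\En$ on $X$. By \eqref{eq:pos}, $Q\varphi\ge-\theta$ everywhere. For $g$ supported on $S$, Lemma \ref{lem:basic} now gives
$$\En\sum_{t\in X}|\F g(t)|^2-\theta\|g\|_2^2\le\sum_{t\in G}(Q\varphi)(t)\,|\F g(t)|^2.$$
By \eqref{eq:Q}, $Q\varphi=\F h$ with $h=|f|^2\,\overline{\F\varphi}$. H\"older's inequality shows that
$$\|h\|_{4/3}\le\|f\|_4\,\|f\cdot\F\varphi\|_2=\nu\En^{1/2}.$$
Apply \eqref{eq:hg} and divide by $\En$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $S\subset G$, $\tau>0$, and $X_\tau=\{t\in G:|f(t)|\ge\tau\}$. Then
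\begin{align}
\sum_{t\in S}|f(t)|^2&\ll\frac\theta{\nu^4}+\frac{\delta|S|^{1/3}}\nu,\label{eq:mass}\\
\|\F\|_{X_\tau,S}^2&\ll\frac\theta{\lambda^2\tau^2}+\frac{\delta\nu|S|^{1/3}}{\lambda\tau}.\label{eq:level}
\end{align}
\end{lemma}

\begin{proof}
The first bound is Lemma \ref{lem:equil} for $X=\{1\}$, since $\En(\{1\})=\nu^4$.

For the second, partition $X_\tau$ into at most three nonempty parts, on each of which the argument of $f$ lies in an arc of length $2\pi/3$. Let $X$ be one of the parts. If $\varphi$ is a probability vector on $a_0^{-1}X$, then $\F\varphi(a_0)$ is a convex combination of values of $f$ on $X$, so $|\F\varphi(a_0)|\ge\tau/2$. Keeping only the coordinate $a_0$ in $\|f\cdot\F\varphi\|_2^2$, we obtain $\En(a_0^{-1}X)\ge\lambda^2\tau^2/4$. Lemma \ref{lem:equil} now bounds $\|\F\|_{X,S}^2=\|\F\|_{a_0^{-1}X,a_0S}^2$. Adding these bounds over the parts proves \eqref{eq:level}.
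\end{proof}

The weight that we will use in the main argument is one row of $Q$:
$$V(t):=Q(1,t)=\F\left(|f|^2\bar f\right)(t).$$
It satisfies $V(1)=\nu^4$ and $V\ge-\theta$. The following lemma limits how much of it can lie on a small set.

\begin{lemma}\label{lem:V}
Put $L=\log n$. For every $S\subset G$,
$$\sum_{t\in S}V(t)^2\ll\nu^4\left(\frac{L\theta}{\lambda^2}+\delta\nu|S|^{1/3}\right).$$
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2n\rceil$ and $\tau_j=2^{-j}\lambda$. Write $|f|^2\bar f=h_1+\dots+h_J+h'$, where $h_j$ is the restriction to $\{\tau_j<|f|\le2\tau_j\}$ and $h'$ is the restriction to $\{|f|\le\tau_J\}$. Let $E_j$ be the sum of $|f|^4$ over the support of $h_j$. Then $\sum_jE_j\le\nu^4$ and $\|h_j\|_2\le2\tau_jE_j^{1/2}$. By \eqref{eq:level},
$$\Big(\sum_{t\in S}|\F h_j(t)|^2\Big)^{1/2}\le\|\F\|_{X_{\tau_j},S}\,\|h_j\|_2\ll E_j^{1/2}\left(\frac{\theta^{1/2}}\lambda+2^{-j/2}\left(\delta\nu|S|^{1/3}\right)^{1/2}\right).$$
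The Cauchy--Schwarz inequality gives $\sum_jE_j^{1/2}\le J^{1/2}\nu^2$ and $\sum_j2^{-j/2}E_j^{1/2}\le\nu^2$. For the remaining piece, since $\theta\ge n^{-2}$ and $\lambda\le1$,
$$\|\F h'\|_2\le\|h'\|_2\le\tau_J\nu^2\le\frac{\nu^2}n\le\frac{\nu^2\theta^{1/2}}\lambda.$$
The triangle inequality in $\ell^2(S)$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:power}}\label{app:power}

\begin{proof}
By \eqref{eq:par}, it suffices to prove
$$\lambda\ll\xi:=\theta^{1/5}+\delta^{1/3}L^{2/9}.$$
Since $\lambda\le1$, we may assume $\theta\le1$. Apply \eqref{eq:hg} with $h=|f|^2\bar f$ and with $g$ the point mass at $a_0$. Here $\|h\|_{4/3}=\nu^3$, so
$$\sum_tV(t)\,|f(a_0t)|^2\le C\delta\nu^3.$$
The term $t=1$ equals $\nu^4\lambda^2$. To account for the negative terms, define, for $\kappa>0$,
$$S_\kappa=\{t\in G:V(t)<-\kappa\},\qquad\rho(\kappa)=\sum_{t\in S_\kappa}|f(a_0t)|^2.$$
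Discarding the other positive terms and using $V\ge-\theta$, we find
\begin{equation}
\nu^4\lambda^2\le C\delta\nu^3+\int_0^\theta\rho(\kappa)\,d\kappa.\label{eq:key}
\end{equation}

We next bound $\rho$. Lemma \ref{lem:V} gives
$$\kappa^2|S_\kappa|\ll\frac{\nu^4L\theta}{\lambda^2}+\delta\nu^5|S_\kappa|^{1/3}.$$
Considering which term on the right is larger, we deduce that
$$|S_\kappa|^{1/3}\ll\left(\frac{\nu^4L\theta}{\lambda^2}\right)^{1/3}\kappa^{-2/3}+\frac{(\delta\nu^5)^{1/2}}\kappa.$$
Inserting this in \eqref{eq:mass} for the set $a_0S_\kappa$ yields
\begin{equation}
\rho(\kappa)\ll\frac\theta{\nu^4}+\delta\left(\frac{\nu L\theta}{\lambda^2}\right)^{1/3}\kappa^{-2/3}+\frac{(\delta\nu)^{3/2}}\kappa.\label{eq:rho}
\end{equation}

Put $\kappa_0=\nu^4\lambda^2/2$. Since $\rho\le1$, the range $\kappa\le\kappa_0$ contributes at most half of the left side of \eqref{eq:key}, and can be absorbed. By Lemma \ref{lem:basic}, $\kappa_0\ge n^{-3}/2$. The integral of $1/\kappa$ over the remaining range, which may be empty, is therefore $O(L)$. Integrating \eqref{eq:rho} gives
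$$\nu^4\lambda^2\ll\delta\nu^3+\frac{\theta^2}{\nu^4}+\frac{\delta L^{1/3}\theta^{2/3}\nu^{1/3}}{\lambda^{2/3}}+L(\delta\nu)^{3/2}.$$
After division by $\nu^4\lambda^2$, every power of $\nu$ on the right is negative. Since $\nu\ge\lambda$, we obtain
$$1\ll\frac\delta{\lambda^3}+\frac{\theta^2}{\lambda^{10}}+\frac{\delta L^{1/3}\theta^{2/3}}{\lambda^{19/3}}+\frac{L\delta^{3/2}}{\lambda^{9/2}}.$$
Now $\theta\le\xi^5$, $\delta L^{2/3}\le\xi^3$ and $L\ge1$. With $y=\xi/\lambda$, it follows that $1\ll y^3+y^{10}+y^{19/3}+y^{9/2}$. Hence $y$ is bounded below by a positive absolute constant, as required.
\end{proof}

\section{Sum-Free Sets, and Proof of Theorems \ref{thm:half} and \ref{thm:sigma}}\label{app:sumfree}

Let $\Gamma$ be the character group of $G$, which is cyclic of order $r$, and let $\E$ denote averaging over $\Gamma$. For $P:\Gamma\to\C$, define
$$\hat P(t)=\E_\chi P(\chi)\overline{\chi(t)},\qquad\|P\|_A=\sum_{t\in G}|\hat P(t)|,\qquad W(P)=\max(1,\|P\|_A).$$
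The norm $\|\cdot\|_A$ is submultiplicative, is invariant under complex conjugation, and dominates $\|\cdot\|_\infty$. In particular, $W(PP')\le W(P)W(P')$ and $W(e^{\Phi})\le e^{\|\Phi\|_A}$.

Let $u(\chi)=\sum_{t\in G}f(t)\chi(t)$. This is a Gauss sum divided by $\sqrt n$, so $|u|\le1$, and $\hat u=f$. For a suitable unimodular constant $\zeta$, the function $P_0(\chi)=\zeta\overline{\chi(a_0)}$ satisfies
\begin{equation}
\E[uP_0]=\lambda,\qquad\|P_0\|_\infty=W(P_0)=1.\label{eq:P0}
\end{equation}

A \textit{Schur triple} in $\Gamma$ is a triple $(\chi,\psi,\chi\psi)$. We count these with weights by
$$\Delta(v)=\E_{\chi,\psi}\,v(\chi)v(\psi)\overline{v(\chi\psi)}=\sum_{t\in G}\hat v(t)|\hat v(t)|^2.$$

\begin{lemma}\label{lem:schur}
If $P,v,w:\Gamma\to\C$ are bounded in modulus by $1$, then
$$|\Delta(uP)|\ll\delta W(P),\qquad|\Delta(v)-\Delta(w)|\le3\|\hat v-\hat w\|_\infty.$$
\end{lemma}

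\begin{proof}
We have $\widehat{uP}=\F g$ with $g(a)=\hat P(a^{-1})$. Since $\|g\|_1\le W(P)$ and $\|g\|_2^2=\E|P|^2\le1$, the first bound follows from \eqref{eq:gg}. For the second, replace the three factors in $\hat v\,\hat v\,\overline{\hat v}$ one at a time. Each difference is at most $\|\hat v-\hat w\|_\infty$, by Cauchy--Schwarz and $\|\hat v\|_2,\|\hat w\|_2\le1$.
\end{proof}

In both proofs below, we choose $P$ by a maximization which makes $uP$ behave like a nonnegative function. In the first, the final step is the inequality behind Goodman's lower bound for triangles in a graph \cite{Goodman}.

\begin{proof}[Proof of Theorem \ref{thm:half}]
We may assume $\lambda>\frac12$. On the compact set $\|P\|_\infty\le1$, choose $P$ to maximize
$$R(P)=\left(\re\E[uP]-\tfrac12\right)W(P)^{-1/5}.$$
By \eqref{eq:P0}, $R(P)\ge\lambda-\frac12>0$. Write $v=uP=w+iz$ with $w,z$ real, and put $\alpha=\E w\in(\frac12,1]$ and $\gamma=\frac15(\alpha-\frac12)$.

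If $\re\Phi\le0$ and $s\ge0$, then $Pe^{s\Phi}$ is a competitor in the maximization. Hence
$$\re\E[ve^{s\Phi}]-\tfrac12\le\left(\alpha-\tfrac12\right)e^{s\|\Phi\|_A/5}.$$
Equality holds at $s=0$, and comparing derivatives there gives
\begin{equation}
\re\E[v\Phi]\le\gamma\|\Phi\|_A\qquad\text{whenever }\re\Phi\le0.\label{eq:first}
\end{equation}

We use \eqref{eq:first} twice. First take $\Phi(\chi)=-i\re(\zeta\overline{\chi(t)})$ with $|\zeta|=1$ and $t\in G$ arbitrary. Then $\|\Phi\|_A\le1$, and we get $\re(\zeta\hat z(t))\le\gamma$. Thus $\|\hat v-\hat w\|_\infty\le\gamma$, and Lemma \ref{lem:schur} gives $\Delta(w)\le|\Delta(v)|+3\gamma$.

Next take
$$\Phi(\chi)=-\E_\psi(1-w(\psi))(1-w(\chi\psi)),$$
which is nonpositive because $w\le1$. Its Fourier coefficients are $-|\widehat{1-w}(t)|^2$, so $\|\Phi\|_A=\E(1-w)^2\le2-2\alpha\le1$. Expanding the product gives $\re\E[v\Phi]=2\alpha^2-\alpha-\Delta(w)$. Consequently,
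$$5\gamma=\alpha-\tfrac12\le2\alpha^2-\alpha\le\Delta(w)+\gamma\le|\Delta(v)|+4\gamma.$$
So $\gamma\le|\Delta(v)|\ll\delta W(P)$, and therefore
$$\alpha-\tfrac12\le\min\left(1,C\delta W(P)\right)\le\left(C\delta W(P)\right)^{1/5}.$$
We conclude that $\lambda-\frac12\le R(P)\ll\delta^{1/5}$, and \eqref{eq:par} finishes the proof.
\end{proof}

To replace $\frac12$ by $\sigma(r)$, we need the following result of Green and Ruzsa. For sets with no Schur triples, the bound goes back to Diananda and Yap.

\begin{theorem}[{\cite[Theorem 1.5 and Proposition 2.2]{GR}}]\label{thm:GR}
A subset of an abelian group of order $r$ containing at most $\epsilon r^2$ Schur triples has at most $(\sigma(r)+2^{20}\epsilon^{1/5})r$ elements.
\end{theorem}

To apply it, we approximate $uP$ by a function with values in $[0,1]$. The use of duality and polynomial approximation for this purpose follows the proofs of the dense model theorem in \cite{Gowers,RTTV}.

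\begin{lemma}\label{lem:model}
For $0<\gamma\le1$, there is a function $w:\Gamma\to[0,1]$ with
$$\E w\ge\lambda-4\gamma^{1/3},\qquad\Delta(w)\ll\delta e^{1/\gamma}+\gamma^{1/3}.$$
\end{lemma}

\begin{proof}
Choose $P$ with $\|P\|_\infty\le1$ to maximize $\re\E[uP]-\gamma\log W(P)$. Put $v=uP$ and $\alpha=\re\E v\le1$. Comparison with \eqref{eq:P0} gives $\alpha\ge\lambda$ and $W(P)\le e^{1/\gamma}$. Comparison with $PZ$ gives
\begin{equation}
\re\E[vZ]\le\alpha+\gamma\log W(Z)\qquad\text{whenever }\|Z\|_\infty\le1.\label{eq:Z}
\end{equation}

Let $\|\Phi\|_A\le1$, and write $\Phi=X+iY$ with $X,Y$ real, so that $\|X\|_A,\|Y\|_A\le1$. Taking $Z=e^{isY}$ in \eqref{eq:Z} and letting $s\downarrow0$ shows that $\re\E[iYv]\le\gamma$.

To treat $X$, write $x_\pm=\max(\pm x,0)$ and let $d=\lceil\gamma^{-2/3}\rceil$. Consider the Bernstein polynomial
$$b(x)=\sum_{j=0}^d\left(1-\left(\tfrac{2j}d-1\right)_-\right)\binom dj\left(\frac{1+x}2\right)^j\left(\frac{1-x}2\right)^{d-j}.$$
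For $x\in[-1,1]$, this is the expectation of $1-T_-$, where $T$ is an average of $d$ independent signs of mean $x$. Hence $0\le b(x)\le1$ and $|b(x)-(1-x_-)|\le d^{-1/2}$. Also $\|b(X)\|_A\le2^d$, since $\|(1\pm X)/2\|_A\le1$. Taking $Z=b(X)$ in \eqref{eq:Z}, we get
$$-\re\E[vX_-]\le\gamma d+d^{-1/2}\le3\gamma^{1/3}.$$
Since $\re\E[vX_+]\le\E X_+$, these estimates combine to give
$$\re\E[v\Phi]\le\E X_++4\gamma^{1/3}=\max_{w:\Gamma\to[0,1]}\re\E[w\Phi]+4\gamma^{1/3}.$$

The functions $w$ and $\Phi$ range over compact convex sets, and $\re\E[(v-w)\Phi]$ is affine in each. By the minimax theorem, a single $w$ satisfies $\re\E[(v-w)\Phi]\le4\gamma^{1/3}$ for all $\Phi$ with $\|\Phi\|_A\le1$. Taking $\Phi(\chi)=\zeta\overline{\chi(t)}$ gives $\|\hat v-\hat w\|_\infty\le4\gamma^{1/3}$. The coefficient at $t=1$ yields the bound on $\E w$, and Lemma \ref{lem:schur} yields the bound on $\Delta(w)$.
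\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sigma}]
Set $\gamma=12/\log(r^4/n)$. If $\gamma>1$, the theorem follows from $\lambda\le1$ for a suitable $C$. Otherwise, \eqref{eq:par} gives $\delta e^{1/\gamma}\le e^{-1/\gamma}\le\gamma$, so the function $w$ of Lemma \ref{lem:model} has $\Delta(w)\ll\gamma^{1/3}$.

Let $A=\{\chi\in\Gamma:w(\chi)\ge\gamma^{1/24}\}$. Since $w\ge0$, the number of Schur triples in $A$ is at most $\gamma^{-1/8}\Delta(w)r^2\ll\gamma^{5/24}r^2$. By Theorem \ref{thm:GR}, $|A|/r\le\sigma(r)+C\gamma^{1/24}$. Since $w\le1$, we conclude that
$$\lambda\le\E w+4\gamma^{1/3}\le\frac{|A|}r+\gamma^{1/24}+4\gamma^{1/3}\le\sigma(r)+C\gamma^{1/24},$$
which is the stated bound.
\end{proof}

\end{document}
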